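# Generic Convolutional ReLU Networks Are in General Position If and Only If the Group Is Abelian

Claude

*Autonomous unpublished manuscript*

## Abstract

LipMIP computes the Lipschitz constant of a ReLU network by maximizing over the outputs of the chain rule, and it is exact when the network is in general position. Almost every network with untied parameters has this property, but convolutional networks form a null set among them. We ask whether almost every convolutional network is in general position. For a faithful transitive group action, we prove that this holds in every architecture if and only if the group is abelian. The positive result covers strided, residual and recurrent networks of any depth. For every nonabelian group, a two-layer, one-channel network fails on an open set of parameters, and deeper networks make LipMIP overestimate by any prescribed factor. Backpropagation with a fixed slope at zero remains correct at every input for almost every parameter, whatever the group.

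## 1 Introduction

We study when two numbers attached to a ReLU network $f$ agree. Over an open convex set $\mathcal X$, they are

$$L(f,\mathcal X)=\sup_{x\ne y\in\mathcal X}\frac{\|f(x)-f(y)\|}{\|x-y\|},\qquad L^\#(f,\mathcal X)=\sup_{x\in\mathcal X}\ \sup_{J\in\nabla^\# f(x)}\|J\|.$$

Here $\nabla^\# f(x)$ is the set of Jacobians that the chain rule can return when each ReLU at zero picks its own slope in $[0,1]$. The first number is the local Lipschitz constant. The second is what the mixed-integer program LipMIP of Jordan and Dimakis [1] maximizes. They show that the two agree for networks in *general position*, and that almost every network is in general position.

Their genericity argument, like those in [2, 3, 4], gives each neuron its own parameters. A convolutional network uses one filter and one bias for a whole channel. It can therefore be forced to have far more neurons at zero than it has parameters to perturb. Is almost every convolutional network nevertheless in general position? The answer depends on whether the shifts that tie the weights commute.

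Our contributions are as follows:

- We prove that almost every network whose sharing is graded by an abelian group is in general position, so LipMIP is exact on it.
- We prove the converse for every nonabelian group, finite or infinite, using a filter with at most three taps. Stacking the construction makes $L^\#/L$ arbitrarily large on an open set of parameters.
- We show that the failure disappears if the slope at zero is constant on each channel. It also disappears for layered networks on a finite group whose filters have full support.

## 2 Shared Weights and the Chain Rule

A ReLU network is a finite acyclic graph with $d$ inputs and a topologically ordered set $V$ of neurons. With $\sigma$ the ReLU, it computes

$$z=Ux+W\sigma(z)+Eb,\qquad f(x)=C\sigma(z),$$

where $W$ is strictly lower triangular. Each edge carries either a fixed weight or one of the trainable weights $w_j$. Each neuron carries one of the trainable biases $b_k$, as recorded by the $0/1$ matrix $E$. Neurons with the same bias form a *class*. The readout $C$ is trainable and untied. "Almost every" refers to Lebesgue measure on the trainable parameters.

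For a *pattern* $s\in\{0,1\}^V$, put $D_s=\operatorname{diag}(s)$ and

$$N_s=(\mathrm{Id}-WD_s)^{-1},\qquad z^s(x)=N_s(Ux+Eb),\qquad J_s=CD_sN_sU. \tag{1}$$

The pattern is *admissible* at $x$ if $s_i=1$ whenever $z_i(x)>0$ and $s_i=0$ whenever $z_i(x)<0$. Letting $s_i$ range over $[0,1]$ where $z_i(x)=0$ gives $\nabla^\# f(x)$. We write $\delta_f(x)$ for Clarke's generalized Jacobian, the convex hull of the limits of Jacobians at nearby points.

**Definition 1** ([1]). Let $K_i=\{x:z_i(x)=0\}$. A network is in **general position** if, for every $S\subseteq V$, the set $\bigcap_{i\in S}K_i$ is a finite, possibly empty, union of polyhedra of dimension $d-|S|$.

We will verify a stronger, algebraic condition.

**Definition 2.** A network is **transverse** if, for every pattern $s$ and every $S\subseteq V$, the affine functions $(z_i^s)_{i\in S}$ either have no common zero or have linearly independent gradients.

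**Lemma 1.** *A transverse network is in general position and satisfies $\operatorname{conv}\nabla^\# f(x)=\delta_f(x)$ at every $x$. In particular, $L^\#=L$ for all norms and all open convex $\mathcal X$.*

This is essentially Theorem 2 of [1]. We reprove it because the convex hull, omitted there, is needed. For $\sigma(x_2+\sigma(x_1))-\frac12\sigma(x_1)$, the outputs at the origin are $(s_1(s_2-\frac12),s_2)$. They include $(0,0)$ and $(\frac12,1)$ but not the midpoint. This correction does not affect LipMIP.

**Group convolutions:** Let $G$ act transitively on a set $\Omega$. A *tap* is an orbit of $G$ on $\Omega\times\Omega$, and the diagonal is the *pointwise* tap. When $G$ acts on itself by left multiplication, the taps are the sets $\{(p,pk):p\in G\}$ for $k\in G$.

**Definition 3.** A **$G$-architecture** is a finite list of input and hidden channels, each with one node at every point of a finite *window* in $\Omega$. Each hidden channel has one bias and reads earlier channels through finitely many taps. A tap $T$ joins the earlier channel's node at $q$ to the neuron at $p$ whenever $(p,q)\in T$, and all these edges carry one trainable weight.

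Windows model zero padding. If $\Omega$ is finite and every window is $\Omega$, the hidden channels are exactly equivariant [12, 13].

**Theorem 1.** *Let $G$ act faithfully and transitively on $\Omega$. The following are equivalent.*

1. *$G$ is abelian.*
2. *In every $G$-architecture, almost every network is in general position.*
3. *In every $G$-architecture, almost every network has $L^\#=L$ for all norms and all open convex $\mathcal X$.*

## 3 General Position Under Commuting Shifts

One might expect generic tied weights to have the same ranks as generic untied weights. They do not. Apply two $2\times2$ filters $\phi,\psi$ to a $3\times3$ image. Since convolutions commute, the eight pre-activations satisfy

$$\sum_{p}\psi(p)\,z_\phi(p)-\sum_p\phi(p)\,z_\psi(p)=b_\phi\sum_p\psi(p)-b_\psi\sum_p\phi(p). \tag{2}$$

Their gradients are always dependent, and general position survives only because the right side is generically nonzero. Perturbing the biases alone is not enough. If $\phi,\psi$ are horizontal and vertical differences, then for any biases a linear ramp makes all eight neurons vanish, and the right side is zero.

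**Definition 4.** A **grading** assigns to every input and neuron $v$ a position $\pi(v)$ in an abelian group, such that:

1. edges $u\to v$ carrying the same trainable weight have the same displacement $\pi(u)-\pi(v)$;
2. edges with fixed weights have displacement zero;
3. distinct neurons in one class have distinct positions.

**Theorem 2.** *If an architecture has a grading, then for almost every $(w,b)$ the network is transverse. This remains true if we append further neurons with arbitrary incoming weights and untied biases.*

For an ordinary convolutional network, let $\pi(v)$ be the input pixel over which $v$ sits. This covers zero or circular padding, strides, dilations, grouped channels and identity shortcuts between aligned feature maps. For a recurrent network, let $\pi(v)$ be the time step. The last sentence of the theorem covers global average pooling followed by dense layers.

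The proof rescales each node by a character of its position. This preserves all ties among the weights, but multiplies a shared bias by a factor that varies along its class. Characters span all functions of position, so shared biases turn out to be as flexible as untied ones. The same rescaling repairs any given network.

**Proposition 1.** *Suppose the grading takes values in $\mathbb Z^n$. Through every parameter $(w,b)$ there is an explicit curve $(w(t),b(t))$, equal to $(w,b)$ at $t=1$, that is transverse for all but finitely many $t>0$.*

## 4 Failure of General Position Under Noncommuting Shifts

In this section $f$ is scalar and inputs carry the $\ell_\infty$ norm.

**Theorem 3.** *Let a nonabelian group $G$ act faithfully and transitively on $\Omega$.*

*(a) There is a $G$-architecture with one input channel, two hidden layers of one channel each, and at most three taps per layer, with the following property. On a nonempty open set of parameters, the network is not in general position and $L^\#>L$ over a fixed open box.*

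*(b) For every $\kappa\ge2$ there are a $G$-architecture of depth $O(\log\kappa)$, an open box, and a nonempty open set of parameters on which $L^\#>\kappa L$.*

*In both parts all windows can be taken equal, and equal to $\Omega$ if $\Omega$ is finite.*

If the action is not free, two neurons can be exact copies of each other. The main case is therefore $\Omega=G$. Consider the filter

$$z(p)=w_1\,y(p)+w_2\,y(pg)+w_3\,y(ph)+b$$

at the following six positions. Each row lists the three points that the neuron at $p_i$ reads.

| $i$ | $p_i$ | $p_i\,g$ | $p_i\,h$ |
|---|---|---|---|
| 1 | $hg^{-1}h^{-1}$ | $hg^{-1}h^{-1}g$ | $q_1=hg^{-1}$ |
| 2 | $q_1$ | $q_2=h$ | $hg^{-1}h$ |
| 3 | $q_3=e$ | $g$ | $q_2$ |
| 4 | $g^{-1}$ | $q_3$ | $q_4=g^{-1}h$ |
| 5 | $q_4$ | $q_5=g^{-1}hg$ | $g^{-1}h^2$ |
| 6 | $g^{-1}hgh^{-1}$ | $g^{-1}hgh^{-1}g$ | $q_5$ |

**Lemma 2.** *Every nonabelian group has noncommuting elements $g,h$ for which none of the eight unlabelled entries lies in $Y=\{q_1,\dots,q_5\}$. The $q_j$ are distinct and the $p_i$ are distinct, except that $q_1=q_5$ and $p_1=p_6$ may hold together.*

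Suppose the previous layer is off outside $Y$. Writing $y_j=y(q_j)$ and $z_i=z(p_i)$, we get

$$\begin{aligned}
z_1&=w_3y_1+b, & z_2&=w_1y_1+w_2y_2+b, & z_3&=w_3y_2+w_1y_3+b,\\
z_4&=w_2y_3+w_3y_4+b, & z_5&=w_1y_4+w_2y_5+b, & z_6&=w_3y_5+b .
\end{aligned} \tag{3}$$

For every filter and every bias,

$$w_1z_1-w_3z_2+w_2z_3-w_1z_4+w_3z_5-w_2z_6=0. \tag{4}$$

Unlike (2), this relation has no constant term, so no perturbation of the shared parameters removes it. It forbids two activation patterns that the chain rule is free to use where all the $z_i$ vanish.

**Instability:** The value $L^\#$ has a concrete meaning. If $s$ is admissible at $x$, choose $z'$ close to $z(x)$ with the strict signs prescribed by $s$, and use the untied biases $z'-Ux-W\sigma(z')$. Then $J_s$ is a true Jacobian at $x$. So in Theorem 3(b), arbitrarily small untied changes of the biases raise the Lipschitz constant by more than a factor $\kappa$.

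## 5 What Survives Without Commutativity

Autodifferentiation packages use one slope at zero for all neurons of a layer. This is safe under very general sharing.

**Theorem 4.** *Suppose the classes can be numbered so that every edge between neurons goes from a lower class to a higher one, as in any $G$-architecture. For every $w$ and almost every $b$, the following holds at every input $x$. Any chain rule whose value of $\sigma'(0)\in[0,1]$ is constant on each class returns an element of $\delta_f(x)$.*

The failure in Theorem 3 also relies on filters being local.

**Theorem 5.** *Suppose the network is layered, with exactly one trainable edge between any two nodes in consecutive layers and no other edges. Suppose the edges carrying any one weight join the same two layers and share no endpoint. Then almost every network is transverse, however the biases are shared.*

This applies to layered convolutional networks on any finite group when every filter is supported on the whole group.

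## 6 Related Work

**Genericity of ReLU Networks:** For untied parameters, versions of general position are proved in [1, 2, 3, 4]. That setting is the case of the trivial group in Theorem 2. We know of no earlier genericity theorem for deep networks with shared weights and biases. The closest work is by Xiong et al. [5], whose formula for the number of regions of a one-layer convolutional network equals the count for untied filters. We do not build on it: for the example in Section 3 it gives $256$, whereas (2) excludes at least one sign pattern.

**Correctness of the Chain Rule:** Transversality is a global form of the linear independence kink qualification [6], whose consequences for backpropagation are developed in [7]. The results of [8, 9] concern derivatives with respect to the *parameters*, where the biases are themselves variables. We differentiate with respect to the input, with the biases frozen. The proof of Theorem 4 is close in spirit to the diagonal perturbation of constraints in [10].

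**Algebraic Techniques:** Rescaling by characters is a position-dependent form of the usual ReLU rescaling symmetry. Torus rescalings and cancellations around hexagons are also familiar from the weak Lefschetz property of monomial ideals [14], which suggested the shape of (3). Theorem 5 combines the Lindström–Gessel–Viennot lemma [11] with a greedy choice of monomial like the one in [15].

## 7 Conclusion and Future Work

We determined the transitive symmetries under which general position is generic in every architecture: exactly the abelian ones. LipMIP is thus exact on almost every standard convolutional or recurrent ReLU network, and can be arbitrarily loose under any nonabelian symmetry.

Max-pooling and local average pooling are not covered. Some restriction is needed, since overlapping average pooling can copy one active neuron to two positions. It also remains open whether a fixed nonabelian group acting freely allows an unbounded ratio $L^\#/L$ at bounded depth on open sets of parameters.

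## 8 Broader Impact

Since $L^\#\ge L$ always holds, robustness certificates derived from LipMIP remain valid. Our results concern its use as ground truth when other estimators are benchmarked on equivariant models.

# Appendix

## A Chain Rule Proofs

### A.1 Preliminaries

Let $\mathcal C_s=\{x:(2s_i-1)z_i^s(x)\ge0\text{ for all }i\}$. By induction along $V$, this polyhedron is exactly the set of points at which $s$ is admissible. On it, $z=z^s$ and $f$ is affine with linear part $J_s$.

Each entry of $J_s$ is a sum over paths, and a path meets each neuron at most once. So $J_s$ is affine in each slope separately, and every element of $\nabla^\# f(x)$ is a convex combination of matrices $J_s$ with $s$ admissible at $x$.

Let $s(x)$ be the pattern with $s_i=1$ exactly when $z_i(x)>0$. It is piecewise constant along any segment, so for convex $\mathcal X$,

$$L(f,\mathcal X)\le\max_{x\in\mathcal X}\|J_{s(x)}\|. \tag{5}$$

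### A.2 Proof of Lemma 1

Let $x\in\mathcal C_s$, let $Z$ be the set of neurons vanishing at $x$, and let $S\subseteq Z$. By transversality, the gradients of $(z_i^s)_{i\in Z}$ are independent. Near $x$, the polyhedron $\mathcal C_s\cap\bigcap_{i\in S}K_i$ is therefore cut out by $|S|$ equations and $|Z|-|S|$ inequalities with independent normals. It has dimension $d-|S|$. Taking the union over $s$ proves general position.

With $S=\emptyset$, we see that every $\mathcal C_s$ containing $x$ is full-dimensional, so $J_s\in\delta_f(x)$. These cells cover a neighborhood of $x$, so every limiting Jacobian at $x$ is such a $J_s$. By A.1, $\operatorname{conv}\nabla^\# f(x)=\delta_f(x)$. Every element of $\delta_f(x)$ has norm at most $L$ for $x\in\mathcal X$, so $L^\#\le L$. The reverse inequality follows from (5). ∎

## B Proofs for Commuting Shifts

### B.1 Proof of Theorem 2

It suffices to treat one pair $(s,S)$. Let $P(w)$ consist of the rows of $N_s$ indexed by $S$, and put $B(w)=P(w)U(w)$. Then

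$$z_S^s(x)=Bx+PEb .$$

Both matrices are polynomial in $w$. The matrix $P$ always has rank $|S|$, because $N_s$ is invertible. Let $r$ be the largest rank of $B(w)$ over *complex* $w$.

If $r=|S|$, some maximal minor of $B$ is a nonzero polynomial. The gradients are then independent for almost every real $w$. Assume from now on that $r<|S|$.

**Claim.** *The matrix $[\,B\mid PE\,]$ has rank greater than $r$ at some complex $w$.*

*Proof.* Suppose not, and fix $w$ with $\operatorname{rank}B(w)=r$. We may assume that the grading group $\Gamma$ is generated by the positions. For a character $\chi:\Gamma\to\mathbb C^\times$, let $\Delta$, $\Delta_S$ and $\Delta_0$ be the diagonal matrices with entries $\chi(\pi(v))$, for $v$ ranging over $V$, $S$ and the inputs respectively. Define

$$w_j^\chi=\chi\big(\pi(u)-\pi(v)\big)\,w_j ,$$

where $u\to v$ is any edge carrying $w_j$. Conditions 1 and 2 of Definition 4 show that this is well defined and that

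$$W(w^\chi)=\Delta^{-1}W(w)\Delta,\qquad U(w^\chi)=\Delta^{-1}U(w)\Delta_0 .$$

Since $\Delta$ commutes with $D_s$,

$$P(w^\chi)=\Delta_S^{-1}P(w)\Delta,\qquad B(w^\chi)=\Delta_S^{-1}B(w)\Delta_0. \tag{6}$$

Our assumption at $w^\chi$ now says that $[\,B(w)\mid P(w)\Delta E\,]$ has rank at most $r$. Hence, for every $\chi$, the columns of $P(w)\Delta E$ lie in the column space of $B(w)$.

The $k$th column of $\Delta E$ has entries $\chi(\pi(v))$ on class $k$ and zeros elsewhere. Positions within a class are distinct, and the characters of a finitely generated abelian group separate points. So the functions $\chi\mapsto\chi(\pi(v))$, for $v$ in class $k$, are distinct characters of the dual group. They are linearly independent by Dedekind's lemma.

As $\chi$ and $k$ vary, the columns of $\Delta E$ therefore span $\mathbb C^V$. The whole column space of $P(w)$ then lies in that of $B(w)$. This gives $|S|\le r$, a contradiction. ∎

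By the claim, some minor of $[\,B\mid PE\,]$ of order $r+1$ is a nonzero polynomial. For almost every real $w$, the vectors $b$ for which $PEb$ lies in the column space of $B$ thus form a proper subspace. For all other $b$ there is no common zero. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

Finally, append neurons with untied biases to a transverse network, and fix $(s,S)$. If the old members of $S$ have no common zero, neither does $S$. Otherwise their gradients are independent, so any relation $\lambda^TB=0$ with $\lambda\ne0$ involves a new neuron. Fix such a relation if one exists, and let $i$ be the last neuron with $\lambda_i\ne0$. The constant $\lambda^Tz_S^s$ depends on the bias of $i$ with coefficient $\lambda_i$. It is therefore nonzero for almost all new biases. ∎

### B.2 Proof of Proposition 1

Compose $\pi$ with a homomorphism to $\mathbb Z$ that is injective on the positions, and translate so that $0\le\pi(v)<K$. Number the classes $k=1,2,\dots$, write $k(v)$ for the class of $v$, and set

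$$w_j(t)=t^{\pi(u)-\pi(v)}w_j,\qquad b_k(t)=b_k+(t-1)\,t^{kK},$$

where $u\to v$ carries $w_j$. Fix $(s,S)$. If $B(w)$ has independent rows, so does $B(w(t))$, by (6).

Otherwise choose $\lambda\ne0$ with $\lambda^TB(w)=0$, and put $\eta=P(w)^T\lambda\neq0$. By (6), a common zero at time $t$ requires

$$\sum_v\eta_v\,t^{\pi(v)}\Big(b_{k(v)}+(t-1)\,t^{k(v)K}\Big)=0 .$$

The exponents $\pi(v)+k(v)K$ are distinct and at least $K$. The largest one with $\eta_v\ne0$ gives a leading term that nothing cancels. So only finitely many $t$ are roots. ∎

## C Proofs for Noncommuting Shifts

### C.1 Proof of Lemma 2

Let $g,h$ be any noncommuting pair. Every equality among the $q_j$ other than $q_1=q_5$ forces $g$ and $h$ to commute. No unlabelled entry equals $q_3=e$, because each is a conjugate of $g^{\pm1}$, of $g^{-1}h^2$, or of a nontrivial commutator.

The remaining points of $Y$ form the set $\{q_1,q_4\}\cdot\{e,g\}$. The unlabelled entries lie in

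$$\{q_1,q_4\}\cdot\{h,\ h^{-1},\ h^{-1}g,\ gh^{-1},\ gh^{-1}g\}.$$

Put $\rho=q_1^{-1}q_4=gh^{-1}g^{-1}h$. If an unlabelled entry lies in $Y$, then one of

$$h,\quad hg^{-1},\quad h^{-1},\quad h^{-1}g^{-1},\quad h^{-1}g,\quad gh^{-1},\quad gh^{-1}g^{-1},\quad gh^{-1}g \tag{7}$$

belongs to $\{e,\rho,\rho^{-1}\}$. We choose the pair so that this does not happen.

**Case 1: there are $a,u\in G$ with $u\ne e$ and $aua^{-1}=u^2$.** Take $g=u$ and $h=a$, which do not commute. The conjugates $g_n=h^ngh^{-n}$ satisfy $g_{n+1}=g_n^2$. They therefore generate an abelian normal subgroup $N$ of $\langle g,h\rangle$. Since $h$ does not commute with $g$, we have $h\notin N$. Now $\rho\in N$, while every element of (7) lies in $h^{\pm1}N$.

**Case 2: there are no such $a,u$.** Take any noncommuting pair. Put $u_j=h^{-1}g^j\neq e$ and $v_j=gu_jg^{-1}$, so that $\rho=v_ju_j^{-1}$ for every $j$. The elements of (7) are

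$$u_0^{-1},\quad v_1^{-1},\quad u_0,\quad u_{-1},\quad u_1,\quad v_1,\quad v_0,\quad v_2 .$$

If $u_j$ or $v_j$ equals $\rho^{\pm1}$, then $u_j=e$, $v_j=u_j^2$ or $u_j=v_j^2$. The first is impossible. The other two say that $g$ or $g^{-1}$ conjugates $u_j$ to its square, which is excluded in this case.

In both cases, the neurons at $p_1,\dots,p_6$ read exactly the following subsets of $Y$:

$$\{q_1\},\ \{q_1,q_2\},\ \{q_2,q_3\},\ \{q_3,q_4\},\ \{q_4,q_5\},\ \{q_5\}.$$

So the $p_i$ are distinct unless $q_1=q_5$. In that case the only coincidence is $p_1=q_1h^{-1}=p_6$. ∎

### C.2 The Dependent Filter

Take $\Omega=G$ and $g,h$ as in Lemma 2. Let $I$ be the set of distinct neurons among $z_1,\dots,z_6$, so that $|I|=|Y|+1$. Write (3) as $z=Hy+b\mathbf 1$, and write (4) as $\lambda^Tz=0$ with $\lambda\in\mathbb R^I$. If $p_1=p_6$, we index that neuron by $1$, and $\lambda_1=w_1-w_2$.

We work near $(w_1,w_2,w_3,b)=(3,2,4,-24)$. There $H\ge0$, and $\lambda_i$ is positive for odd $i$ and negative for even $i$. Call a pattern *alternating* if its restriction to $I$ is the indicator of the odd neurons or of the even neurons. Two facts hold throughout a neighborhood of this filter.

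**(F1)** If $y$ vanishes outside $Y$, then $s(x)$ is not alternating. Otherwise all terms of $\lambda^Tz$ would have the same weak sign, and at least one would be nonzero.

**(F2)** All the $z_i$ vanish at the point $y^*$ given by

$$y_1=y_5=\frac{-b}{w_3},\quad y_2=\frac{-b(w_3-w_1)}{w_2w_3},\quad y_3=\frac{-b(w_1+w_2-w_3)}{w_1w_2},\quad y_4=\frac{-b(w_3-w_2)}{w_1w_3}.$$

This point depends continuously on the filter and equals $(6,3,4,4,6)$ at the base filter.

We use these facts through the following observation.

**Lemma 3.** *Let $\mathcal P,\mathcal Q$ be sets of patterns and $\mathcal X$ an open box. Suppose that, for all parameters near $\theta^*$, every $s(x)$ with $x\in\mathcal X$ lies in $\mathcal P$, and some member of $\mathcal Q$ is admissible somewhere in $\mathcal X$. If*

$$\min_{s\in\mathcal Q}\|J_s\|_1>\kappa\max_{s\in\mathcal P}\|J_s\|_1$$

*at $\theta^*$, then $L^\#>\kappa L$ near $\theta^*$.*

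*Proof.* The left side is at most $L^\#$, and the maximum is at least $L$ by (5). Both are continuous in the parameters. ∎

### C.3 Proof of Theorem 3(a)

**Free actions.** Identify $\Omega$ with $G$, and let all windows be one finite set containing $Y$ and the $p_i$. The first layer is $y=\sigma(w_0x+b_0)$, applied pointwise. The second is the three-tap filter.

At $\theta^*$, take $w_0=1$, $b_0=0$ and the base filter. Let the readout be $\lambda$ on $I$ and zero elsewhere. Let $\mathcal X$ be the box with $x(q)\in(1,7)$ for $q\in Y$ and $x(q)\in(-2,-1)$ otherwise.

For parameters near $\theta^*$, the first layer is on exactly on $Y$ throughout $\mathcal X$. By (F2), one setting of the $|Y|$ coordinates in $Y$ makes all neurons of $I$ vanish. Their common zero set thus has dimension at least $d-|Y|>d-|I|$, and general position fails.

Consider the patterns whose first layer is the indicator of $Y$. Let $\mathcal Q$ consist of the alternating ones and $\mathcal P$ of the rest. By (F1) and (F2), these sets satisfy the first two hypotheses of Lemma 3.

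At $\theta^*$, the entry of $J_s$ at $q_j$ is $\sum_i\lambda_is_iH_{ij}$, and the entries outside $Y$ vanish. Since $\sum_i\lambda_iH_{ij}=0$,

$$\Big|\sum_i\lambda_is_iH_{ij}\Big|\le\frac12\sum_i|\lambda_i|H_{ij}.$$

Equality holds exactly when $s$ agrees with the odd or the even indicator on the neurons that read $q_j$. Consecutive points $q_j,q_{j+1}$ are read by a common neuron. So equality holds for all $j$ exactly when $s$ is alternating. Lemma 3 applies with $\kappa=1$.

**Other actions.** Some $\gamma\ne e$ fixes a point $\omega$. By faithfulness, it moves some $p_1$ to $p_2\neq p_1$. The pairs $(p_1,\omega)$ and $(p_2,\omega)$ lie in the same tap. Use this single tap in the second layer, with base weight $1$ and bias $-4$. Take the first layer and the box as above, with $Y=\{\omega\}$ and a common window containing $\omega,p_1,p_2$.

For parameters near $\theta^*$ we have $z(p_1)=z(p_2)$ on $\mathcal X$, and both vanish on a piece of a hyperplane. So general position fails.

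Let the base readout be $\sigma(z(p_1))-\sigma(z(p_2))$. Among patterns whose first layer is the indicator of $Y$, let $\mathcal P$ consist of those that agree on these two neurons and $\mathcal Q$ of those that differ. At $\theta^*$, the norm $\|J_s\|_1$ is $0$ on $\mathcal P$ and $1$ on $\mathcal Q$. Lemma 3 applies for every $\kappa$. This also proves (b) for these actions. ∎

### C.4 Proof of Theorem 3(b)

It remains to treat $\Omega=G$. Choose the least $n$ with $1.1^n\ge\kappa$.

**Stacking.** We first use small windows. The channels $x_0,o_0,\dots,o_n$ have window $\{e\}$. For $1\le l\le n$, the input channel $x_l$ and the hidden channel $y_l$ have window $Y$, and $z_l$ consists of the neurons $I$.

At $\theta^*$, the channel $z_l$ applies the base filter to $y_l$, and

$$o_0=\sigma(1+\Lambda x_0),\qquad y_l=\sigma(x_l+o_{l-1}\mathbf 1),\qquad o_l=\sigma\Big(1+\sum_{i\in I}\lambda_i\sigma(z_{l,i})\Big),\qquad f=o_n .$$

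The constant $\Lambda$ is chosen below. Because the action is free, the edges between a one-point window and another channel lie in distinct taps. Their weights can therefore be set independently, as required here.

At the point $x_0=0$, $x_l=y^*-\mathbf 1$, every $o_l$ equals $1$, every $y_l$ equals $y^*$, and every $z_l$ vanishes. Let $\mathcal X$ be a small box around this point, on whose closure all neurons of the $y_l$ and $o_l$ are strictly on. This persists for nearby parameters.

For such parameters we can choose $x_1,\dots,x_n$ in turn so that each $y_l$ is the point (F2) of its own filter. The resulting input depends continuously on the parameters, so it lies in $\mathcal X$.

Consider the patterns with all $y_l$ and $o_l$ on. Let $\mathcal P$ consist of those with no alternating block $z_l$. Let $\mathcal Q$ consist of the one in which every block is the odd indicator. By (F1) and the previous paragraph, the first two hypotheses of Lemma 3 hold.

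At $\theta^*$, the entry of $J_s$ at $x_0$ is

$$\Lambda\prod_{l=1}^n\ \sum_{i\in I}\lambda_i\,(H\mathbf 1)_i\,s_{l,i}.$$

The numbers $\lambda_i(H\mathbf 1)_i$ are $(12,-20,14,-18,20,-8)$ if $|I|=6$, and $(4,-20,14,-18,20)$ if $|I|=5$. A factor equals $m$ on the odd indicator and has absolute value at most $m'$ on a non-alternating block, where $(m,m')=(46,38)$ or $(38,34)$ respectively. In both cases $m/m'>1.1$.

The other entries of $J_s$ do not depend on $\Lambda$. For large $\Lambda$, the inequality of Lemma 3 therefore holds.

**Equal windows.** Now enlarge every window to a common finite set. For each hidden channel $c$, add an input channel $\xi_c$ and a pointwise hidden channel $\sigma(\xi_c)$. The latter feeds $c$ pointwise with base weight $-1$. All new readout weights are zero at $\theta^*$.

Extend the box by requiring $\xi_c(p)\in(-2,-1)$ on the old window of $c$ and $\xi_c(p)\in(R,R+1)$ elsewhere. Let the new coordinates of the $x_l$ lie in $(0,1)$. These coordinates feed only new neurons.

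Take $R$ large. By induction over the channels, every new neuron of an old channel is strictly off on the closed box, and every old neuron keeps its value. By compactness, the new neurons and the added channels keep their strict signs near $\theta^*$.

Extend the patterns of $\mathcal P$ and $\mathcal Q$ by these signs. At $\theta^*$, their Jacobians are the old ones padded with zeros, so Lemma 3 still applies. The depth is at most $3n+2=O(\log\kappa)$. ∎

### C.5 Proof of Theorem 1

A faithful transitive action of an abelian group is free, so we may take $\Omega=G$. Assigning each node its own position is then a grading of any $G$-architecture. Theorem 2 and Lemma 1 give statements 2 and 3. If $G$ is nonabelian, Theorem 3(a) refutes both on an open set of parameters. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 4

A path meets each class at most once, so the output is affine in each class slope separately. Since $\delta_f(x)$ is convex, we may assume that all slopes are $0$ or $1$. The rule then returns $J_s$ for an admissible $s$. Let $Z$ be the set of neurons vanishing at $x$. The signs $\epsilon_i=2s_i-1$ are constant on the intersection of $Z$ with each class.

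Suppose some direction $v$ has $\epsilon_i\nabla z_i^s\cdot v>0$ for all $i\in Z$. Then $x+tv$ is interior to $\mathcal C_s$ for small $t>0$, and $J_s\in\delta_f(x)$.

Otherwise Gordan's theorem gives a nonzero $\lambda\in\mathbb R^Z$ with $\epsilon_i\lambda_i\ge0$ and $\sum_i\lambda_i\nabla z_i^s=0$. Fix one such $\lambda$ for each pair $(s,Z)$. It depends only on $w$. The sum $\sum_i\lambda_iz_i^s$ is then a linear form in $b$, independent of $x$, and it must vanish.

Let $k$ be the highest class that meets the support of $\lambda$. The bias $b_k$ affects no lower class, and it enters each neuron of class $k$ with coefficient one. Its coefficient in the form is thus the sum of the $\lambda_i$ over class $k$. These have a common sign and are not all zero. Hence $b$ lies in one of finitely many hyperplanes determined by $w$. ∎

### D.2 Proof of Theorem 5

Fix $(s,S)$. Setting $s_i=0$ for $i\in S$ changes $(z_i^s)_{i\in S}$ by an invertible triangular transformation, so assume this. Let $A_l$ be the set of neurons that are on in layer $l$, and let $A_0$ be the inputs. Let $n_l$ be the number of members of $S$ in layers $l$ and above.

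We use the Lindström–Gessel–Viennot lemma [11]. In an acyclic graph, a minor of the matrix of path sums is a signed sum, over vertex-disjoint path systems joining the chosen sources and sinks, of the products of their edge weights. Here the sinks are $S$, and intermediate nodes must be on. Order the weights by decreasing layer, put the biases last, and compare monomials lexicographically.

**Case 1: $n_l\le|A_{l-1}|$ for all $l\ge1$.** Build a path system backwards. At layer $l$, there are $n_l$ nodes to match into $A_{l-1}$: the members of $S$ in that layer, and the nodes matched in the previous step.

Take the weights of the layer in order. For each weight, use every edge carrying it that joins a node still to be matched to an unused node of $A_{l-1}$. These edges share no endpoint. Since the two layers are completely joined, all $n_l$ nodes get matched.

A system that uses the same edges for the earlier weights can use, for the next weight, only edges that the greedy system uses. By induction, the greedy system is the only one with the largest monomial. The minor on its starting inputs is therefore a nonzero polynomial, and the gradients are independent for almost every $w$.

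**Case 2: some $n_l>|A_{l-1}|$.** Take the largest such $l$. Shrink $S$ to $|A_{l-1}|+1$ members in layers $l$ and above. The inequalities for the higher layers persist.

Treat the nodes of $A_{l-1}$ as free inputs. Add one more source of constant value $1$, joined to each later neuron by an edge carrying its bias. The coefficients of $z_S^s$ in these sources form a square matrix.

The greedy procedure leaves exactly one node of layer $l$ unmatched, and we join it to the new source. As before, this is the only system with the largest monomial. So the determinant is a nonzero polynomial. A common zero would give a kernel vector with last coordinate $1$, so for almost every parameter there is none. ∎
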